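\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newcommand{\cf}{{\mathcal F}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\ca}{{\mathcal A}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\t}{\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\op}{o_{\P}}
\newcommand{\ind}[1]{{\bf 1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Central limit theorems for reweighted adaptive Monte-Carlo procedures
with non-convergent parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
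The central limit theorem of Lapeyre and Lelong for adaptive Monte Carlo requires
the tuning parameter to converge. We remove this requirement by reweighting the
samples online. The new studentised estimator is asymptotically normal for every
almost surely bounded adapted parameter sequence, provided that on compact sets the
squared samples are uniformly integrable and their variance is bounded away from
zero. When the variance is continuous in the parameter, a version with learnt
weights is asymptotically at least as precise as the stabilised estimator built from
the true variances. Along an ergodic sequence, its limiting variance is the harmonic
mean of the variances, whereas that of the usual estimator is their arithmetic mean.
In a Gaussian model, its precision cannot be uniformly improved over piecewise
constant sequences. For parameters in a fixed compact set and bounded moments of order
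$2+\eta$, a stopped version has Berry--Esseen rate $n^{-\eta/2}$ if $\eta<1$ and
$n^{-1/2}\log n$ if $\eta=1$, uniformly over the adaptation rule.
\end{abstract}

\section{Introduction}

Suppose that a real number $\mu$ is to be computed by simulation, and that a whole
family of unbiased estimators is available:
\begin{equation}\label{rep}
  \E(H(\t,X))=\mu,\qquad v(\t)=\Var(H(\t,X))<\infty\qquad\text{for all }\t\in\R^d.
\end{equation}
Here $H$ is measurable and $X$ is a random element that we can simulate. Importance
sampling and control variates both lead to such families. Let $(\cf_i)_{i\ge0}$ be a
filtration and let $X_i$ be an $\cf_i$-measurable copy of $X$, independent of
$\cf_{i-1}$. An adaptation rule is an adapted sequence $(\t_i)_{i\ge0}$. We write
\[
  H_i=H(\t_{i-1},X_i),\qquad v_i=v(\t_{i-1}).
\]

\paragraph{The adaptive algorithm}

The following estimator was studied by Arouna~\cite{Ar} and, in the
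setting~\eqref{rep}, by Lapeyre and Lelong~\cite{LL}.

\begin{algo}[Adaptive Monte Carlo]\label{algo:plain}
Return $\xi_n=\frac1n\sum_{i=1}^nH_i$ with the standard error $\sigma_n/\sqrt n$,
where $\sigma_n^2=\frac1n\sum_{i=1}^n(H_i-\xi_n)^2$.
\end{algo}

The strong law \cite[Theorem~2.1]{LL} does not need $(\t_n)_n$ to converge. The
central limit theorem \cite[Theorem~2.3]{LL} does: it assumes a deterministic limit
and a moment of order $2+\eta$. The confidence interval
\cite[Corollary~2.4]{LL} uses a moment of order $4+\eta$. Delyon and Portier
\cite[Theorem~1]{DP} assume that $v_n$, rather than $\t_n$, converges, and martingale
theory \cite[Chapter~3]{HH} covers the case where $\frac1n\sum_{i=1}^nv_i$ has a
positive, possibly random, limit. Such conditions can fail, or be hard to verify, for
restarted or non-convex optimisers. They cannot simply be dropped. Adaptively chosen
variances distort the law of the studentised mean, as shown by Peng and
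Zhou~\cite{PZ}; see also Remark~\ref{rem:fail}.

\paragraph{The reweighted algorithm}

We keep the same samples and change the way they are averaged. Throughout, $n$ is
large, $m=m_n$ is an integer with $\sqrt n\le m\le n/\log^2n$, and $N=n-2m$.

\begin{algo}[Reweighted adaptive Monte Carlo]\label{algo:new}
Discard $H_1,\dots,H_m$. Put
\[
  \hat\mu=\frac1m\sum_{i=m+1}^{2m}H_i,\qquad
  s_{2m}=\frac1m\sum_{i=m+1}^{2m}(H_i-\hat\mu)^2 .
\]
For $i=2m+1,\dots,n$, choose an $\cf_{i-1}$-measurable pre-weight $b_i>0$ and set
\[
  w_i=\frac{b_i}{\sqrt{s_{i-1}}},\qquad
  s_i=\Big(1-\frac1m\Big)s_{i-1}+\frac1m\,b_i^2(H_i-\hat\mu)^2 .
\]
Return the estimate and the standard error
\[
  \tilde\xi_n=\frac{\sum_{i=2m+1}^nw_iH_i}{\sum_{i=2m+1}^nw_i},\qquad
  e_n=\frac{\sqrt N}{\sum_{i=2m+1}^nw_i}.
\]
If $s_{2m}=0$, return $\hat\mu$ and $1$.
\end{algo}

The algorithm runs online and needs no additional evaluation of $H$. To describe our
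results, assume that on every compact set $v$ is bounded away from zero and the
variables $H(\t,X)^2$ are uniformly integrable. Let $(\t_n)_n$ be \emph{any} almost
surely bounded adapted sequence.

\begin{itemize}
\item \emph{Normality.} With $b_i=1$, the ratio $(\tilde\xi_n-\mu)/e_n$ converges in law to
$\cn(0,1)$. If $v(\t_n)$ converges, then $\tilde\xi_n-\xi_n=\op(n^{-1/2})$, so the
central limit theorem of~\cite{LL} is a special case (Theorem~\ref{thm:local}).

\item \emph{Precision.} Normality persists with pre-weights learnt from the samples.
If $v$ is continuous, we find the first-order behaviour of $e_n$ along every such
sequence (Theorem~\ref{thm:eff}). Along an ergodic sequence with compactly supported
invariant law $\pi$, the limiting variance is the first term in
\begin{equation}\label{means}
  \Big(\int v^{-1}d\pi\Big)^{-1}\le\Big(\int v^{-1/2}d\pi\Big)^{-2}\le\int v\,d\pi .
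\end{equation}
The last term is the limiting variance of $\xi_n$, and the middle one is that of the
stabilised estimators discussed below. Both inequalities are strict unless $v$ is
$\pi$-a.s.\ constant. In a Gaussian model, our precision cannot be uniformly improved
over piecewise constant sequences (Theorem~\ref{thm:lower}).

\item \emph{Rate.} Suppose the parameters lie in a fixed compact set on which the
moments of order $2+\eta$ are bounded. Then a stopped version is within
$O(n^{-\eta/2})$ of the normal law if $\eta<1$, as for independent samples, and within
$O(n^{-1/2}\log n)$ if $\eta=1$. The bounds are uniform over all adaptation rules
(Theorems~\ref{thm:be} and~\ref{thm:eff}).
\end{itemize}

The underlying limit theorem allows the ratio of the largest to the smallest
variance to be any $o(m)$. It therefore also covers variances that vanish at a
polynomial rate, a case excluded in~\cite{LL}.

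Dividing each term by an estimate $\hat v_i^{1/2}$ of its conditional standard
deviation is a known way to restore normality; see Luedtke and van der Laan~\cite{LvdL}
and Hadad et al.~\cite{Ha}. The difficulty lies in producing $\hat v_i$. Bibaut et
al.~\cite{Bi} require consistent estimates, and Leiner et al.\ \cite[Theorem~2]{Le}
require $\frac1n\sum_iv_i/\hat v_i\to1$. Both papers construct their estimates from
known sampling densities in a class of controlled entropy. Our starting point is that
a moving average satisfies the second condition automatically, through a telescoping
identity, even when it is far from $v_i$ at every step. The same identity can then
stabilise inverse-variance weights, which gives the gain in~\eqref{means}. That
inaccurate forecasts can be right on average is the idea of calibration~\cite{FV,KF},
and telescoping is used to a similar end in adaptive conformal inference~\cite{GC}.
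Inverse-variance weights are classical and appear in adaptive importance sampling
in~\cite{DGMR,DP}.

Section~\ref{sec:clt} contains the limit theorems and the rate.
Section~\ref{sec:eff} deals with the choice of pre-weights and the lower bound.
Examples are treated in Section~\ref{sec:ex}.

\section{Mathematical analysis of the reweighted method}\label{sec:clt}

\textsc{Notations}:
\begin{itemize}
\item $D_i=H_i-\mu$, $\E_i=\E(\,\cdot\,|\cf_i)$, and $\Phi$ is the standard normal
distribution function.
\item Unless stated otherwise, $\sum$ runs over $2m<i\le n$ and $\sum_{i\le j}$ over
$2m<i\le j$.
\item The moving average of $(x_i)_{m<i\le n}$ is defined by
$\bar x_{2m}=\frac1m\sum_{i=m+1}^{2m}x_i$ and $\bar x_j=(1-\frac1m)\bar x_{j-1}+\frac1m x_j$.
Thus $\bar x_j$ is a convex combination of $x_{m+1},\dots,x_j$ with coefficients
\begin{equation}\label{coef}
  \tfrac1m\big(1-\tfrac1m\big)^{j-\max(i,2m)},\qquad m<i\le j .
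\end{equation}
\item We set $b_i=1$ for $m<i\le2m$ and $V_i=b_i^2(H_i-\hat\mu)^2$, so that $s=\bar V$.
\item $x\approx y$ means that $\frac1n\sum_i|x_i-y_i|\to0$ in probability, where the sum
is over the indices in $(m,n]$ at which both sequences are defined.
\end{itemize}

\subsection{Moving averages}

\begin{lemma}\label{lem:ma}
Let $2m<j\le n$.
\begin{itemize}
\item[(a)] $\sum_{i\le j}\bar x_{i-1}+m\bar x_j=\sum_{i=m+1}^jx_i$. In particular,
$x\approx y$ implies $\bar x\approx\bar y$.
\item[(b)] Let $x\ge0$ and $\bar x_{2m}>0$. With $y_i=x_i/\bar x_{i-1}$ and
$g(y)=\min(y,y^2/m)$,
\[
  0\le\sum_{i\le j}(y_i-1)-m\log\frac{\bar x_j}{\bar x_{2m}}
  \le\frac nm+\sum_{i\le j}g(y_i).
\]
\item[(c)] If $x$ takes values in a fixed compact subset of $(0,\infty)$, then
$\sum x_i/\sqrt{\bar x_{i-1}}=\sum\sqrt{\bar x_{i-1}}+O(m+n/m)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), sum the identity $m(\bar x_i-\bar x_{i-1})=x_i-\bar x_{i-1}$, and apply the
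result to $|x-y|$. For (b), write $\bar x_i/\bar x_{i-1}=1+z_i$ with
$z_i=(y_i-1)/m\ge-1/2$. On $[-1/2,\infty)$ we have
$0\le z-\log(1+z)\le\min(|z|,z^2)$. Hence $m(z_i-\log(1+z_i))$ is at most $1/m$ if
$y_i\le1$, and at most $g(y_i)$ otherwise. Summing gives (b). For (c), sum
\[
  2m\big(\sqrt{\bar x_i}-\sqrt{\bar x_{i-1}}\big)
  =(x_i-\bar x_{i-1})/\sqrt{\bar x_{i-1}}+O(1/m).\qedhere
\]
\end{proof}

\subsection{A central limit theorem for arbitrary adaptation rules}

We first work without the parametric structure. Let $(H_i)_{m<i\le n}$ be any adapted
sequence with $\E_{i-1}H_i=\mu$, and let $v_i=\E_{i-1}D_i^2$. The sequence and the
filtration may depend on $n$. We assume the following, almost surely for $m<i\le n$.
\begin{itemize}
\item[\bf(A1)] $\E_{i-1}\big(D_i^2\ind{D_i^2>tv_i}\big)\le\rho(t)v_i$ for all $t>0$,
where $\rho$ is a fixed function tending to $0$ at infinity.
\item[\bf(A2)] Both $v_i$ and $b_i^2v_i$ belong to $[a,Ra]$, where $a=a_n>0$ and
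$R=R_n\le m$ are deterministic.
\end{itemize}
The algorithm does not use $\rho$, $a$ or $R$.

\begin{lemma}\label{lem:floor}
Under (A1) and (A2), there are $\delta,c\in(0,1)$, depending only on $\rho$, such that
for both signs
\begin{equation}\label{anti}
  \P\big(\pm D_i>\delta\sqrt{v_i}\,\big|\,\cf_{i-1}\big)\ge\delta^2,
\end{equation}
and the event $\ca=\{\min_{2m\le j\le n}s_j\ge ca\}$ has probability at least
$1-2n\ee^{-cm}$.
\end{lemma}

\begin{proof}
Choose $t\ge1$ with $\rho(t)\le1/2$. Let $\delta=1/(8\sqrt t)$ and
$\zeta=D_i/\sqrt{v_i}$. Then $\E_{i-1}|\zeta|\ge1/(2\sqrt t)$. Since $\zeta$ is centred,
the Cauchy--Schwarz inequality gives
\[
  2\delta\le\E_{i-1}\zeta^\pm\le\delta+\P(\pm\zeta>\delta\,|\,\cf_{i-1})^{1/2},
\]
which is~\eqref{anti}. By the Azuma--Hoeffding inequality, outside an event of
probability $2n\ee^{-\delta^4m/2}$, every window of $m$ consecutive indices in $(m,n]$
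contains at least $\delta^2m/2$ indices with $D_i>\delta\sqrt{v_i}$ and at least
$\delta^2m/2$ with $D_i<-\delta\sqrt{v_i}$. Whatever the value of $\hat\mu$, we have
$V_i\ge\delta^2a$ throughout one of these two groups. The last $m$ coefficients
in~\eqref{coef} are at least $1/(\ee m)$, so $c=\delta^4/(2\ee)$ works.
\end{proof}

For $2m<i\le n$, define
\[
  \hat w_i=\frac{b_i}{\sqrt{s_{i-1}\vee ca}},\qquad Y_i=\hat w_iD_i,\qquad
  q_i=\E_{i-1}Y_i^2=\hat w_i^2v_i,\qquad C_i=\hat w_i^2(H_i-\hat\mu)^2,
\]
and let $\lambda=(\hat\mu-\mu)^2/a$. The $Y_i$ are martingale differences. On $\ca$ we
have $\hat w_i=w_i$, $C_i=V_i/s_{i-1}$ and $(\tilde\xi_n-\mu)/e_n=N^{-1/2}\sum Y_i$.
Assumption (A2) gives $b_i^2\le R$ and
\begin{equation}\label{basic}
  q_i\le R/c,\qquad q_i\le\E_{i-1}C_i\le(1+\lambda)q_i,\qquad
  \E\lambda\le R/m,\qquad \E V_i\le4Ra,
\end{equation}
the last bound holding for all $m<i\le n$.

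\begin{theorem}\label{thm:array}
Assume (A1) and (A2) with $R=o(m)$. Then
\begin{equation}\label{clock}
  \max_{2m<j\le n}\Big(\Big|\sum_{i\le j}C_i-j\Big|+\Big|\sum_{i\le j}q_i-j\Big|\Big)=\op(n),
\end{equation}
and $(\tilde\xi_n-\mu)/e_n\xrightarrow{law}\cn(0,1)$.
\end{theorem}

\begin{proof}
Let $\nu$ be the largest $j\le n$ with $\sum_{i\le j}q_i\le2n$, so that
$\{i\le\nu\}\in\cf_{i-1}$. By (A1) and~\eqref{basic}, for each $\eps>0$,
\begin{equation}\label{tail}
  \E\sum_{i\le\nu}Y_i^2\le2n,\qquad
  \E\sum_{i\le\nu}Y_i^2\ind{Y_i^2>\eps m}\le2n\rho(c\eps m/R)=o(n).
\end{equation}
The martingale obtained by centring $Y_i^2\ind{Y_i^2\le m,\,i\le\nu}$ has variance at
most $2nm=o(n^2)$. Doob's inequality and~\eqref{tail} with $\eps=1$ therefore give
\begin{equation}\label{qv}
  \max_{j\le\nu}\Big|\sum_{i\le j}(Y_i^2-q_i)\Big|=\op(n).
\end{equation}
Next, $(\sqrt{C_i}-|Y_i|)^2\le\lambda q_i$ and $\lambda=\op(1)$. By the Cauchy--Schwarz
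inequality,
\begin{equation}\label{plug}
  \sum_{i\le\nu}|C_i-Y_i^2|=\op(n).
\end{equation}
The function $g$ of Lemma~\ref{lem:ma} is $2$-Lipschitz and satisfies
$g(y)\le\eps y+y\ind{y>\eps m}$ for every $\eps>0$. Hence \eqref{tail}
and~\eqref{plug} yield $\sum_{i\le\nu}g(C_i)=\op(n)$.

With probability tending to one, $\ca$ holds and $\max_js_j\le\max_iV_i\le n^3a$.
On that event $m|\log(s_j/s_{2m})|=O(m\log n)=o(n)$ for all $j$.
Lemma~\ref{lem:ma}(b), applied to $x=V$, now shows that
$\sum_{i\le j}C_i=j+\op(n)$ uniformly in $j\le\nu$. By \eqref{qv} and~\eqref{plug},
the same holds for $\sum_{i\le j}q_i$. On $\{\nu<n\}$ we have
$\sum_{i\le\nu}q_i>2n-R/c$. Thus $\P(\nu<n)\to0$, which proves~\eqref{clock}.

In particular $N^{-1}\sum q_i\to1$ in probability. Moreover,
\[
  \frac1N\sum\E_{i-1}\big(Y_i^2\ind{Y_i^2>\eps N}\big)
  \le\rho(c\eps N/R)\,\frac1N\sum q_i\longrightarrow0
\]
in probability. These are the two hypotheses of the central limit theorem for
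martingale arrays with a constant limiting variance \cite[Corollary~3.1]{HH}. It gives
$N^{-1/2}\sum Y_i\to\cn(0,1)$ in law.
\end{proof}

We return to the setting~\eqref{rep}. Call a nonempty bounded Borel set
$K\subset\R^d$ \emph{regular} if $\inf_Kv>0$ and the family
$\{H(\t,X)^2:\t\in K\}$ is uniformly integrable. Suppose that all $\t_i$ lie in $K$
and all $b_i$ lie in $[1/B,B]$. Then (A1) and (A2) hold with $\rho$, $a$ and $R$
depending only on $H$, the law of $X$, $K$ and $B$.

\begin{lemma}\label{lem:track}
In this situation, $s\approx\overline{b^2v}$ and
$\sigma_n^2=\frac1n\sum_{i=1}^nv_i+\op(1)$.
\end{lemma}

\begin{proof}
Since $\hat\mu\to\mu$ in probability, $V\approx b^2D^2$. Write
$b_i^2(D_i^2-v_i)=U_i+U_i'$, where $U_i=b_i^2(D_i^2\wedge t-\E_{i-1}(D_i^2\wedge t))$.
The $U_i$ are martingale differences bounded by $B^2t$, so
$\E\bar U_j^2\le B^4t^2/m$ by~\eqref{coef}. Uniform integrability gives
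$\sup_{n,i}\E|U_i'|\to0$ as $t\to\infty$. The first claim follows from
Lemma~\ref{lem:ma}(a) on letting $n\to\infty$ and then $t\to\infty$. The same
truncation shows that $\frac1n\sum_{i=1}^n(D_i^2-v_i)=\op(1)$. As $\xi_n\to\mu$ in
$L^2$, this gives the second claim.
\end{proof}

Our assumption on the adaptation rule is the following.
\begin{itemize}
\item[\bf(A3)] There are regular sets $K_1\subset K_2\subset\cdots$ such that the events
$\Omega_p=\{\t_i\in K_p\text{ for all }i\ge p\}$ satisfy $\P(\bigcup_p\Omega_p)=1$.
\end{itemize}
If closed balls are regular, (A3) holds for every almost surely bounded sequence.

\begin{theorem}[Central limit theorem without convergence]\label{thm:local}
Assume \eqref{rep} and (A3), and take $b_i=1$. Then:
\begin{itemize}
\item[(i)] $(\tilde\xi_n-\mu)/e_n\xrightarrow{law}\cn(0,1)$.
\item[(ii)] $\sqrt n\,e_n\le\sigma_n+\op(1)$.
\item[(iii)] If $v(\t_n)$ converges a.s.\ to a possibly random limit $v_\infty$, then
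$\sqrt n(\tilde\xi_n-\xi_n)\to0$, $ne_n^2\to v_\infty$ and $\sigma_n^2\to v_\infty$ in
probability.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $p$ and replace $\t_i$ by a fixed point of $K_p$ whenever $\t_i\notin K_p$. The new
sequence is adapted. On $\Omega_p$, the replacement leaves $\tilde\xi_n$ and $e_n$
unchanged once $m\ge p$. It changes $\xi_n$ by $O(1/n)$ and $\sigma_n^2$ by $\op(1)$.
Since $\P(\Omega_p)\to1$, we may assume that all $\t_i$ lie in $K_p$, provided that
for (iii) we argue on $\Omega_p$. Statement (i) is then Theorem~\ref{thm:array}.

If $s_{2m}>0$, Jensen's inequality and Lemma~\ref{lem:ma}(a) give
\begin{equation}\label{jensen}
  \sum s_{i-1}^{-1/2}\ge N^{3/2}\Big(\sum s_{i-1}\Big)^{-1/2}
  \ge N^{3/2}\Big(\sum_{i=m+1}^nV_i\Big)^{-1/2}.
\end{equation}
Thus $ne_n^2\le(n/N)^2\big(\sigma_n^2+(\xi_n-\hat\mu)^2\big)$, which proves (ii).

For (iii), let $\gamma=v_{m+1}^{-1/2}$, which is $\cf_m$-measurable. On $\Omega_p$ we
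have $\sup_{i>m}|v_i-v_{m+1}|\to0$, so Lemma~\ref{lem:track} gives
$\hat w\approx\gamma$ there. These weights are bounded. Hence the martingale sum
$M=n^{-1/2}\sum(\hat w_i-\gamma)D_i$ has bracket $\langle M\rangle=\op(1)$ on $\Omega_p$.
Since $\P(|M|>\eps,\langle M\rangle\le\eps^3)\le\eps$, we get $M=\op(1)$ on $\Omega_p$.
Consequently, on $\Omega_p$,
\[
  \frac1n\sum w_i=\gamma+\op(1),\qquad
  \sqrt n(\tilde\xi_n-\mu)=\frac1{\sqrt n}\sum D_i+\op(1)=\sqrt n(\xi_n-\mu)+\op(1).
\]
The first relation gives the limit of $ne_n^2$, and Lemma~\ref{lem:track} gives that
of $\sigma_n^2$.
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem~2.3]{LL}, a small ball around the limit of $\t_n$
is regular, so (A3) holds. Parts (i) and (iii) thus contain that theorem. They also
give the confidence interval of \cite[Corollary~2.4]{LL} without its moment of order
$4+\eta$.
\end{remark}

\begin{remark}\label{rem:fail}
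Part (i) is false for Algorithm~\ref{algo:plain} as soon as $v$ takes two distinct
positive values $v(\t')$ and $v(\t'')=r_0^2v(\t')$. Let $n_j=j!$ and use $\t'$ for the
samples in $(n_{j-1},n_j/2]$. In $(n_j/2,n_j]$, keep $\t'$ if the sum of the $D_i$ over
the preceding block is positive, and use $\t''$ otherwise. Along $(n_j)_j$, the ratio
$\sqrt n(\xi_n-\mu)/\sigma_n$ converges in law to $(G_1+rG_2)/\sqrt{1+r^2}$. Here
$G_1,G_2$ are independent standard normal variables, $r=1$ on $\{G_1>0\}$, and $r=r_0$
elsewhere. The limit has mean $(2\pi)^{-1/2}(2^{-1/2}-(1+r_0^2)^{-1/2})\ne0$.
\end{remark}

\subsection{A rate of convergence}

To obtain a rate, we stop when the observed quadratic variation reaches a level
slightly below $n$. Put $\ell=n-4m\log n$, and take $n$ so large that $\ell\ge n/2$. Let
$\tau$ be the first $j\le n$ with $\sum_{i\le j}w_i^2(H_i-\hat\mu)^2\ge\ell$, or
$\tau=n$ if there is none. With the same convention as before when $s_{2m}=0$, define
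\[
  \xi_n'=\frac{\sum_{i\le\tau}w_iH_i}{\sum_{i\le\tau}w_i},\qquad
  e_n'=\frac{\sqrt\ell}{\sum_{i\le\tau}w_i}.
\]
For $0<\eps\le1$, let $\omega_\eta(\eps)=\eps^\eta$ if $0<\eta<1$ and
$\omega_1(\eps)=\eps\log(\ee/\eps)$.

Bounds of order $\omega_\eta$ are known for martingales whose total conditional
variance is deterministic; see Bolthausen~\cite{Bo} for bounded increments and
Fan~\cite{Fan} under conditional moments. Sums stopped according to their conditional
variance are studied in~\cite{Ou}. Here the conditional variances are not observed, so
we need a version with a noisy clock. Its proof uses Bolthausen's idea of bounding the
Kolmogorov distance in terms of itself. Gaussian potentials of a related kind are used
for confidence sets in~\cite{RM}. In the next lemma and its proof, sums start at $i=1$.

\begin{lemma}\label{lem:be}
Let $\eta,\eps\in(0,1]$ and $\lambda\ge0$ be constants. Let $(Y_i)_{1\le i\le N}$ be
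square integrable martingale differences with $q_i=\E_{i-1}Y_i^2$, and let $C_i\ge0$ be
adapted. Assume that
\[
  q_i\le\E_{i-1}C_i\le(1+\lambda)q_i,\qquad
  \E_{i-1}\big(|Y_i|^{2+\eta}+C_i^{1+\eta/2}\big)\le\eps^\eta q_i .
\]
Let $M_j=\sum_{i\le j}Y_i$ and $\tau=N\wedge\inf\{j:\sum_{i\le j}C_i\ge1\}$. Then
\[
  \Delta:=\sup_x|\P(M_\tau\le x)-\Phi(x)|
  \lesssim\omega_\eta(\eps)+\lambda+\P\Big(\sum_{i\le N}C_i<1\Big),
\]
where $\lesssim$ hides a constant depending only on $\eta$.
\end{lemma}

\begin{proof}
Append finitely many independent symmetric steps $Y_i=\pm\eps'$, $C_i=(\eps')^2$, where
$2(\eps')^\eta=\eps^\eta$. At the cost of the last term in the bound, we may thus assume
that $\sum_{i\le N}C_i\ge1$ surely. Put $\delta=\max(L\eps,\lambda)$ with
$L^\eta\ge2$. We may assume that $\delta\le\delta_0<1$, since otherwise the bound is
trivial. The constants $L$ and $\delta_0$ depend only on $\eta$ and are fixed at the end;
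the implicit constants in Steps 1--3 do not depend on them. Fix $x$ and set
\[
  t_j=1+\delta^2-\sum_{i\le j}C_i,\qquad y_j=x+\delta-M_j .
\]
For $j<\tau$ we have $t_j>\delta^2$, and we put $r_j=(t_j+y_j^2)^{1/2}$.

\emph{Step 1: expansion.} Let $u(t,y)=\Phi(y/\sqrt t)$ for $t>0$ and
$u(t,y)=\ind{y\ge0}$ for $t\le0$. Off the half-line $\{t\le0,\,y=0\}$, the function $u$
is smooth and $\partial_tu=\frac12\partial_y^2u$. Let $t>0$, $k\ge0$,
$r^2=t+y^2$ and $h^2=k+z^2$. With derivatives taken at $(t,y)$, we have
$|\partial_tu|\lesssim r^{-2}$ and
\[
  \big|u(t-k,y-z)-u(t,y)+z\,\partial_yu+(k-z^2)\,\partial_tu\big|\lesssim(h/r)^{2+\eta}.
\]
Indeed, parabolic scaling reduces both bounds to the case $r=1$. If $h\le1/2$, the
segment from $(t,y)$ to $(t-k,y-z)$ lies in a fixed compact set avoiding the
half-line, and Taylor's formula gives $O(h^3)$. If $h>1/2$, the left side is $O(h^2)$.
Summing conditional expectations, we obtain
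\begin{equation}\label{taylor}
  |\E u(t_\tau,y_\tau)-u(t_0,y_0)|
  \lesssim\E\sum_{i\le\tau}q_i\big(\eps^\eta r_{i-1}^{-2-\eta}+\lambda r_{i-1}^{-2}\big).
\end{equation}

\emph{Step 2: occupation times.} Let
$\Gamma(h)=\E\sum_{i\le\tau}q_i\ind{r_{i-1}\le h}$, which vanishes for $h\le\delta$. For
$h>\delta$, let $\nu$ be the first $j<\tau$ with $r_j\le h$, or $\nu=\infty$ if there is
none. On $\{\nu<\infty\}$, put $S=\E(\sum_{\nu<i\le\tau}q_i\,|\,\cf_\nu)$. We have
$\sum_{\nu<i<\tau}C_i\le h^2$ and $C_\tau\le h^2+h^{-\eta}C_\tau^{1+\eta/2}$. Hence
\[
  S\le\E\Big(\sum_{\nu<i\le\tau}C_i\,\Big|\,\cf_\nu\Big)\le2h^2+(\eps/h)^\eta S,
\]
so $S\le4h^2$. The same computation from time $0$ with $h=1$ gives $\Gamma(\infty)\le4$.
By Chebyshev's inequality, $\P(|M_\tau-M_\nu|\le4h\,|\,\cf_\nu)\ge3/4$ on
$\{\nu<\infty\}$. Therefore
\[
  \P(\nu<\infty)\le\tfrac43\P(|y_\tau|\le5h)\le6h+3\Delta,
  \qquad\Gamma(h)\le4h^2(6h+3\Delta).
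\]
For $\beta>0$ we have
$\E\sum_{i\le\tau}q_ir_{i-1}^{-\beta}=\beta\int_\delta^\infty\Gamma(h)h^{-\beta-1}dh$.
Splitting this integral at $1$, we bound the right side of~\eqref{taylor} by a constant
times
\[
  \eps^\eta\Big(1+\int_\delta^1h^{-\eta}dh+\Delta\delta^{-\eta}\Big)
  +\lambda\Big(1+\Delta\log\frac1\delta\Big)
  \lesssim\omega_\eta(\eps)+\lambda+\Delta\Big(L^{-\eta}+\delta\log\frac1\delta\Big).
\]

\emph{Step 3: removing the smoothing.} On $\{M_\tau\le x\}$ we have $y_\tau\ge\delta$ and
$t_\tau\le\delta^2$, so $u(t_\tau,y_\tau)\ge\Phi(y_\tau/\delta)$. With $G$ an independent
standard normal variable,
\[
  \P(M_\tau\le x)-\E u(t_\tau,y_\tau)\le\P\big(0\le x-M_\tau<\delta(G-1)\big)
  \le\delta+2\Delta\P(G>1)\le\delta+\Delta/3 .
\]
Also $|u(t_0,y_0)-\Phi(x)|\le\delta$. This bounds $\P(M_\tau\le x)-\Phi(x)$ from above,
and the same argument for $-M$ bounds it from below. Altogether,
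\[
  \tfrac23\Delta\lesssim\omega_\eta(\eps)+\lambda+\delta
  +\Delta\big(L^{-\eta}+\delta\log(1/\delta)\big).
\]
For $L$ large and $\delta_0$ small, the last term is absorbed by the left side. Finally,
$\delta\le L\omega_\eta(\eps)+\lambda$.
\end{proof}

\begin{theorem}[Uniform Berry--Esseen bound]\label{thm:be}
Let $(H_i)_{m<i\le n}$ be adapted with $\E_{i-1}H_i=\mu$. Assume (A2) and
$\E_{i-1}|D_i|^{2+\eta}\le\kappa v_i^{1+\eta/2}$ for some $\eta\in(0,1]$ and
$\kappa\ge1$. Then
\[
  \sup_x\Big|\P\Big(\frac{\xi_n'-\mu}{e_n'}\le x\Big)-\Phi(x)\Big|
  \le C_{\eta,\kappa}\Big(\omega_\eta\big(\sqrt{R/n}\big)+\frac Rm\Big).
\]
If $R$ stays bounded, the right side is $O(\omega_\eta(n^{-1/2}))$ and $e_n'/e_n\to1$ in
probability.
\end{theorem}

\begin{proof}
Assumption (A1) holds with $\rho(t)=\kappa t^{-\eta/2}$. Since $\E s_{2m}\le Ra$, the
event $\ca'=\ca\cap\{s_{2m}\le cn^3a\}$ has probability $1-O(1/n)$. On $\ca'$, the lower
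bound in Lemma~\ref{lem:ma}(b) gives $\sum C_i\ge N-3m\log n\ge\ell$, and
$(\xi_n'-\mu)/e_n'=\ell^{-1/2}\sum_{i\le\tau}Y_i$.

On $\{\lambda<1\}$ we have $|H_i-\hat\mu|\le|D_i|+\sqrt{v_i}$, whence
\[
  \E_{i-1}\big(|Y_i|^{2+\eta}+C_i^{1+\eta/2}\big)\le9\kappa q_i^{1+\eta/2}
  \le9\kappa(R/c)^{\eta/2}q_i .
\]
Define $\eps$ by $\eps^\eta=9\kappa(R/(c\ell))^{\eta/2}$. If $\eps>1$, the claimed bound is
trivial. Otherwise, apply Lemma~\ref{lem:be} to $(Y_i/\sqrt\ell,C_i/\ell)$ conditionally
on each of the events $\{(k-1)/n\le\lambda<k/n\}\in\cf_{2m}$, $1\le k\le n$. Summing over
$k$ and using $\P(\lambda\ge1)\le\E\lambda\le R/m$ proves the bound.

Now let $R$ be bounded. Then $R/m=O(n^{-1/2})$, and \eqref{clock} gives
$n-\tau=\op(n)$. On $\ca$, the numbers $\sqrt a\,w_i$ are bounded. By \eqref{jensen},
\eqref{basic} and $b_i^2\ge1/R$, the variable $n^{-1}\sqrt a\sum w_i$ is bounded away from
zero in probability. Hence $\sum_{i\le\tau}w_i/\sum w_i\to1$ in probability, and
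$\ell/N\to1$.
\end{proof}

\section{Estimation of the optimal weights}\label{sec:eff}

With $b_i=1$, the algorithm ignores the parameters. We now use them to give more weight
to the accurate samples.

\subsection{Learnt pre-weights}

Partition $\R^d$ into cubes of side $n^{-1/(4d)}$. For $i>2m$, let $T_i$ be the set of
$j\in(2m,i)$ such that $\t_{j-1}$ and $\t_{i-1}$ lie in the same cube. Put
\begin{equation}\label{learn}
  \hat v_i=\frac1{|T_i|}\sum_{j\in T_i}\min\big((H_j-\hat\mu)^2,\log n\big),\qquad
  b_i=1/\hat v_i ,
\end{equation}
except that $b_i=1$ if $|T_i|<\sqrt n$ or $\hat v_i=0$. Let $J$ be the moving average of
the sequence $(1/v_i)_i$. It measures the information recently gained per sample. Under
(A3), it is well defined with probability tending to one.

\begin{theorem}\label{thm:eff}
Assume \eqref{rep} and (A3), and use the pre-weights~\eqref{learn}.
\begin{itemize}
\item[(i)] $(\tilde\xi_n-\mu)/e_n\xrightarrow{law}\cn(0,1)$.
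\item[(ii)] If $v$ is uniformly continuous on each $K_p$, then
\begin{equation}\label{precision}
  \frac1{\sqrt n\,e_n}=\frac1n\sum\sqrt{J_{i-1}}+\op(1)
  \ge\frac1n\sum\frac1{\sqrt{v_i}}+\op(1)\ge\frac1{\sigma_n}+\op(1).
\end{equation}
\item[(iii)] For sequences with values in a fixed regular set $K$, statements (i) and
(ii) hold uniformly over the adaptation rule. If also
$\sup_{\t\in K}\E|H(\t,X)|^{2+\eta}<\infty$ for some $\eta\in(0,1]$, then
$e_n'/e_n\to1$ in probability and, again uniformly,
\[
  \sup_x\big|\P\big((\xi_n'-\mu)/e_n'\le x\big)-\Phi(x)\big|=O\big(\omega_\eta(n^{-1/2})\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:local}, we may assume that all $\t_i$ lie in a regular set $K$.
We allow the sequence to depend on $n$, which gives the uniformity in (iii). Let
\[
  g_n(\t,y)=\E\min\big((H(\t,X)-y)^2,\log n\big).
\]
The $j$-th summand in~\eqref{learn} lies in $[0,\log n]$ and has conditional mean
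$g_n(\t_{j-1},\hat\mu)$. Apply the Azuma--Hoeffding inequality along the first $l$ visits
to a given cube, where $\sqrt n\le l\le n$. The probability that these visits occur and
that the average of the centred summands exceeds $n^{-1/8}$ in absolute value is at most
$2\exp(-n^{1/4}/(2\log^2n))$. Only $O(n^{1/4})$ cubes meet $K$. Hence, with probability
$1-O(1/n)$, the following holds for every $i$ with $|T_i|\ge\sqrt n$:
\begin{equation}\label{hist}
  \Big|\hat v_i-\frac1{|T_i|}\sum_{j\in T_i}g_n(\t_{j-1},\hat\mu)\Big|\le n^{-1/8}.
\end{equation}
By~\eqref{anti}, for $n$ large, $\t\in K$ and $|y-\mu|\le1$, we have
$\delta^4\inf_Kv\le g_n(\t,y)\le1+\sup_Kv$. Also $\P(|\hat\mu-\mu|>1)=O(1/m)$. So there is
a constant $B$ such that all $b_i$ lie in $[1/B,B]$, except on an event of probability
$O(1/m)=O(n^{-1/2})$. Projecting each $b_i$ onto this interval preserves predictability
and changes the output only on that event. Theorems~\ref{thm:array} and~\ref{thm:be} now
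give (i) and the second part of (iii).

For (ii), uniform integrability implies that $\sup_{\t\in K}|g_n(\t,y)-v(\t)|\to0$ as
$n\to\infty$ and $y\to\mu$. Only $O(n^{3/4})$ indices have $|T_i|<\sqrt n$. Therefore
\eqref{hist} and the uniform continuity of $v$ give $b\approx1/v$, and thus
$b^2v\approx1/v$. By Lemmas~\ref{lem:track} and~\ref{lem:ma}(a), $s\approx J$. On $\ca$,
both sequences are bounded away from zero, so Lemma~\ref{lem:ma}(c) yields
\[
  \sum w_i=\sum\frac{1/v_i}{\sqrt{J_{i-1}}}+\op(n)=\sum\sqrt{J_{i-1}}+\op(n).
\]
This is the equality in~\eqref{precision}. By concavity, $\sqrt J$ is at least the moving
average of $(v_i^{-1/2})_i$, so the first inequality follows from Lemma~\ref{lem:ma}(a).
The second follows from Jensen's inequality and Lemma~\ref{lem:track}.
\end{proof}

The quantity $\frac1n\sum v_i^{-1/2}$ in~\eqref{precision} is the precision of the
stabilised estimator with the exact weights $v_i^{-1/2}$. The next result shows that the
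gain over it can be strict. It covers ergodic Markov chains, which are mentioned as
adaptation rules in \cite[Section~2.1]{LL}.

\begin{corollary}\label{cor:erg}
Let $(\t_i)_i$ take values in a regular set on which $v$ is uniformly continuous. Assume
that it is stationary and ergodic with marginal law $\pi$, or that it is an aperiodic
positive Harris recurrent Markov chain with invariant law $\pi$. With the
pre-weights~\eqref{learn} and $I=\int v^{-1}d\pi$, we have $ne_n^2\to1/I$ in probability
and
\[
  \sqrt n(\tilde\xi_n-\mu)\xrightarrow{law}\cn(0,1/I).
\]
\end{corollary}

\begin{proof}
The coefficients~\eqref{coef} are nondecreasing in $i$ and at most $1/m$. So $J_j$ is a
convex combination of ordinary averages over windows ending at $j$, and the windows of
length at most $l$ have total mass at most $l/m$. In the stationary case, the $L^1$
ergodic theorem gives $\sup_j\E|J_j-I|\to0$, hence $J\approx I$. In the Markov case, the
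law of $(\t_{m+i})_{i\ge0}$ tends in total variation to that of the stationary chain, so
$J\approx I$ again. Now apply Theorem~\ref{thm:eff}.
\end{proof}

\subsection{A lower bound}

For a deterministic parameter sequence, the best unbiased linear combination of the
samples has precision $(\frac1n\sum_{i=1}^n1/v_i)^{1/2}$. Corollary~\ref{cor:erg} attains
this value, but \eqref{precision} is smaller when $J$ varies over time. We show that this
loss cannot be avoided, even when $v$ is known.

Let $H(\t,X)=\mu+\sqrt{v(\t)}X$, where $X$ is standard normal, $\t$ ranges over a finite
set $\Theta$, $v>0$ is known and $\mu$ is unknown. A \emph{procedure} is a sequence of
measurable functions $(\check\mu_n,\check e_n)$ of $(\t_{i-1},H_i)_{1\le i\le n}$ with
$\check e_n>0$. It is \emph{valid} if the Kolmogorov distance from
$(\check\mu_n-\mu)/\check e_n$ to $\cn(0,1)$ tends to zero, uniformly in $\mu$ and in the
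$\Theta$-valued adaptation rule.

A \emph{profile with $p$ steps} is a map $\vartheta:(0,1]\to\Theta$ that is constant on
intervals $(t_{j-1},t_j]$, where $0=t_0<\dots<t_p=1$. It prescribes
$\t_{i-1}=\vartheta(i/n)$. A procedure \emph{reaches the precision} $\gamma>0$ on
$\vartheta$ if $\sqrt n\,\check e_n\le1/\gamma+\op(1)$ under this profile when $\mu=0$.
Algorithm~\ref{algo:new} with the pre-weights~\eqref{learn} is translation equivariant.
By Theorem~\ref{thm:eff}, it is valid and reaches on every profile the precision
\[
  \Pi(\vartheta)=\int_0^1v(\vartheta(t))^{-1/2}dt .
\]

\begin{theorem}\label{thm:lower}
Let $p\ge1$. Suppose that a valid procedure reaches $\Pi(\vartheta')$ on every profile
$\vartheta'$ with fewer than $p$ steps. Then on no profile $\vartheta$ with $p$ steps
does it reach a precision larger than $\Pi(\vartheta)$.
\end{theorem}

For $p=2$, the hypothesis only asks that the procedure match ordinary Monte Carlo when the
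parameter is constant. The proof is an asymptotic converse to the conditional error
principle of adaptive clinical trials~\cite{PH,MS}.

\begin{proof}
Under the profile $\vartheta$, let $\P^0$ and $\P^1$ correspond to $\mu=0$ and
$\mu=n^{-1/2}$. The likelihood ratio
\[
  L=\exp\Big(n^{-1/2}\sum_{i=1}^nH_i/v_i-(2n)^{-1}\sum_{i=1}^n1/v_i\Big)
\]
is bounded in $L^2(\P^0)$, so $\P^1$ is contiguous to $\P^0$. Put
\[
  S_j=n^{-1/2}\sum_{i=1}^jH_i/\sqrt{v_i},\qquad
  \psi=\ind{\check\mu_n>0},\qquad\psi^*=\ind{S_n>0}.
\]
Then $\E^1\psi^*\to\Phi(\Pi(\vartheta))$. If the precision $\gamma$ is reached, validity
and contiguity give $\liminf\E^1\psi\ge\Phi(\gamma)$. It therefore suffices to prove the
following by induction on $p$: we have $\limsup\E^1\psi\le\Phi(\Pi(\vartheta))$, and if
$\Pi(\vartheta)$ is reached, then $\E^0|\psi-\psi^*|\to0$.

Let $k=\lfloor nt_{p-1}\rfloor$. Let $\alpha$ and $\alpha^*$ be the conditional
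expectations of $\psi$ and $\psi^*$ given $H_1,\dots,H_k$ under $\P^0$. We claim that
\begin{equation}\label{conderr}
  \E^0(\alpha-\alpha^*)^+\to0 .
\end{equation}
If $p=1$, then $k=0$ and $\alpha\to1/2=\alpha^*$. If $p>1$, let $\vartheta'$ be obtained by
prolonging step $p-1$ of $\vartheta$ up to time $1$, and define $\alpha'$ accordingly.
When $\mu=0$ we have $H_i/\sqrt{v_i}=X_i$, so $\alpha^*$ is the same for both profiles. By
induction, $\E^0|\alpha'-\alpha^*|\to0$. Consider the rule that continues after time $k$
with $\vartheta$ if $\alpha>\alpha'$, and with $\vartheta'$ otherwise. It is adapted, so
validity gives $\E^0\max(\alpha,\alpha')\to1/2$. Since $\E^0\alpha'\to1/2$, we get
$\E^0(\alpha-\alpha')^+\to0$, and \eqref{conderr} follows.

For $i>k$ we have $v_i=v_n$. Thus $L=\Lambda\exp(S_n/\sqrt{v_n})$, where $\Lambda$ depends
only on $H_1,\dots,H_k$. Under $\P^0$, the variable $\log\Lambda$ is Gaussian with bounded
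mean and variance. As $L-\Lambda$ has the sign of $S_n$,
\[
  0\le\E^0\big(|\psi^*-\psi|\,|L-\Lambda|\big)
  =\E^1(\psi^*-\psi)+\E^0\big(\Lambda(\alpha-\alpha^*)\big)\le\E^1(\psi^*-\psi)+o(1),
\]
by \eqref{conderr} and the Cauchy--Schwarz inequality. This gives the bound on
$\limsup\E^1\psi$. If $\Pi(\vartheta)$ is reached, the right side tends to zero. Since
$|L-\Lambda|$ is bounded away from zero in probability, it follows that
$\E^0|\psi-\psi^*|\to0$.
\end{proof}

\section{Examples and applications}\label{sec:ex}

\subsection{Gaussian importance sampling}

Let $G$ be a standard normal vector and $A$ a matrix of suitable size. As in
\cite[Section~5]{LL}, take
\[
  H(\t,G)=\phi(G+A\t)\,\ee^{-A\t\cdot G-|A\t|^2/2},\qquad\mu=\E\phi(G).
\]

\begin{proposition}
Assume that $\E(\phi(G)^2\ee^{y\cdot G})<\infty$ for all $y$, and that $\phi$ is not a.e.\
equal to a function $x\mapsto c\,\ee^{A\t\cdot x}$ with $c\in\R$ and $\t\in\R^d$. Then
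$v$ is continuous and closed balls are regular. If also $\E|\phi(G)|^p<\infty$ for some
$p>2+\eta$, then $\E|H(\t,G)|^{2+\eta}$ is locally bounded in $\t$.
\end{proposition}

\begin{proof}
Let $L_\t=\ee^{-A\t\cdot G+|A\t|^2/2}$. A change of variables gives, for $r\ge2$ and
$t\ge0$,
\[
  \E\big(|H(\t,G)|^r\ind{|H(\t,G)|>t}\big)
  =\E\big(|\phi(G)|^rL_\t^{r-1}\ind{|\phi(G)|L_\t>t}\big).
\]
On a ball, $L_\t$ is bounded by a constant times a finite sum of variables
$\ee^{y\cdot G}$. Dominated convergence yields the uniform integrability and the continuity
of $v$. H\"older's inequality yields the last claim. Finally, $v(\t)=0$ would force
$\phi(x)=\mu\,\ee^{A\t\cdot x-|A\t|^2/2}$ a.e.
\end{proof}

Theorem~\ref{thm:local} and Theorem~\ref{thm:eff}(i)--(ii) thus apply to every almost
surely bounded adaptation rule. Under the moment of order $4+\eps$ assumed in
\cite[Theorem~5.1]{LL}, the rate $n^{-1/2}\log n$ holds uniformly over all rules confined
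to a given ball.

\subsection{Path-dependent drifts}

With $b_i=1$, the parameter space plays no role. Let $W^i$ be an $\cf_i$-measurable
Brownian motion on $[0,T]$, independent of $\cf_{i-1}$. Let $\beta^i$ be any process,
predictable for the filtration generated by $\cf_{i-1}$ and $W^i$, such that
$\int_0^T|\beta^i_t|^2dt\le\Lambda$ for a fixed constant $\Lambda$. Put
\[
  L_i=\exp\Big(-\int_0^T\beta^i_t\cdot dW^i_t-\frac12\int_0^T|\beta^i_t|^2dt\Big),\qquad
  H_i=f\Big(W^i+\int_0^\cdot\beta^i_t\,dt\Big)L_i .
\]

\begin{proposition}
Let $\eta\in(0,1]$. Assume that $\E|f(W)|^p<\infty$ for some $p>2+\eta$, that
$\mu=\E f(W)\ne0$, and that $\pi_0=\P(f(W)=0)>0$. Then Theorems~\ref{thm:array}
and~\ref{thm:be} apply with $b_i=1$ and with constants $R$ and $\kappa$ that depend
neither on $n$ nor on the choice of the drifts.
\end{proposition}

\begin{proof}
Argue conditionally on $\cf_{i-1}$. By Girsanov's theorem, the argument of $f$ is a
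Brownian motion under $L_i\,d\P$, so $\E_{i-1}H_i=\mu$. For $k\ge1$ we have
$\E_{i-1}L_i^k\le\ee^{k(k-1)\Lambda/2}$. H\"older's inequality under $L_i\,d\P$ therefore
bounds $\E_{i-1}|H_i|^{2+\eta}$ by a constant. Moreover,
\[
  \pi_0=\E_{i-1}(L_i\ind{H_i=0})\le\ee^{\Lambda/2}\,\P(H_i=0\,|\,\cf_{i-1})^{1/2}.
\]
Hence $v_i\ge\mu^2\pi_0^2\ee^{-\Lambda}$.
\end{proof}

For an option payoff, $\pi_0>0$ says that the option may expire worthless. No condition
is placed on the complexity of the class of drifts.

\subsection{Vanishing or growing variances}

\begin{proposition}
Assume \eqref{rep}, and that $v_i>0$ and the inequality in (A1) hold for all $i$. Assume
that $\log v(\t_n)/\log n\to-\beta$ a.s.\ for a constant $\beta\in\R$. Take $b_i=1$ and
$m=\lfloor n/\log^2n\rfloor$. Then $(\tilde\xi_n-\mu)/e_n\xrightarrow{law}\cn(0,1)$, and
$e_n^2=O_\P(n^{-1-\beta+\eps})$ for every $\eps>0$.
\end{proposition}

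\begin{proof}
Let $0<\eps<1/2$, $a=n^{-\beta-\eps}$ and $R=n^{2\eps}=o(m)$. With probability tending to
one, $v_i\in[a,Ra]$ for all $m<i\le n$. Whenever $v_i\notin[a,Ra]$, replace $D_i$ by
$D_i\sqrt{a/v_i}$. The modified array satisfies (A1) and (A2), so
Theorem~\ref{thm:array} applies. By \eqref{jensen} and~\eqref{basic}, $e_n^2=O_\P(Ra/n)$.
\end{proof}

For $\beta>1$, the error of $\tilde\xi_n$ is thus $\op(1/n)$, whereas $n(\xi_n-\mu)$
converges a.s.\ to $\sum_{i\ge1}D_i$. The algorithm does not use $\beta$. Deterministic
weights for polynomially decreasing variances are studied by Owen and Zhou~\cite{OZ}.

\section{Conclusion}

Under local conditions on the second moments, a moving average restores the central limit
theorem for every almost surely bounded adaptation rule. When the variance is continuous,
it can be combined with estimated inverse variances to give the
precision~\eqref{precision}. Our lower bound concerns piecewise constant sequences in a
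Gaussian model, and does not assert optimality along each individual sequence. We have not
determined whether the logarithm in the rate for $\eta=1$ is necessary. The telescoping
identity is one-dimensional, so joint confidence regions for a vector-valued $H$ would
need another argument.

\begin{thebibliography}{99}\small

\bibitem{Ar} B.~Arouna. Adaptative Monte Carlo method, a variance reduction technique.
\emph{Monte Carlo Methods Appl.}, 10:1--24, 2004.

\bibitem{Bi} A.~Bibaut, A.~Chambaz, M.~Dimakopoulou, N.~Kallus and M.~van der Laan.
Post-contextual-bandit inference. \emph{NeurIPS}, 2021. arXiv:2106.00418.

\bibitem{Bo} E.~Bolthausen. Exact convergence rates in some martingale central limit
theorems. \emph{Ann. Probab.}, 10:672--688, 1982.

\bibitem{DP} B.~Delyon and F.~Portier. Asymptotic optimality of adaptive importance
sampling. \emph{NeurIPS}, 2018. arXiv:1806.00989.

\bibitem{DGMR} R.~Douc, A.~Guillin, J.-M.~Marin and C.~P.~Robert. Minimum variance
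importance sampling via population Monte Carlo. \emph{ESAIM Probab. Stat.},
11:427--447, 2007.

\bibitem{Fan} X.~Fan. Exact rates of convergence in some martingale central limit
theorems. \emph{J. Math. Anal. Appl.}, 469, 2019. arXiv:1608.08887.

\bibitem{FV} D.~P.~Foster and R.~V.~Vohra. Asymptotic calibration. \emph{Biometrika},
85:379--390, 1998.

\bibitem{GC} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution
shift. \emph{NeurIPS}, 2021.

\bibitem{Ha} V.~Hadad, D.~A.~Hirshberg, R.~Zhan, S.~Wager and S.~Athey. Confidence
intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci.
USA}, 118, 2021.

\bibitem{HH} P.~Hall and C.~C.~Heyde. \emph{Martingale Limit Theory and Its
Application}. Academic Press, 1980.

\bibitem{KF} S.~M.~Kakade and D.~P.~Foster. Deterministic calibration and Nash
equilibrium. \emph{J. Comput. System Sci.}, 74:115--130, 2008.

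\bibitem{LL} B.~Lapeyre and J.~Lelong. A framework for adaptive Monte-Carlo procedures.
arXiv:1001.3551, 2010.

\bibitem{Le} J.~Leiner, A.~Bibaut, N.~Kallus, A.~Ramdas and K.~Khamaru. Adaptive
inference for functionals of M-estimands. arXiv:2609.39274, 2026.

\bibitem{LvdL} A.~R.~Luedtke and M.~J.~van der Laan. Statistical inference for the mean
outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.},
44:713--742, 2016.

\bibitem{MS} H.-H.~M\"uller and H.~Sch\"afer. Adaptive group sequential designs for
clinical trials: combining the advantages of adaptive and of classical group sequential
approaches. \emph{Biometrics}, 57:886--891, 2001.

\bibitem{Ou} L.~Ouchti. On the rate of convergence in the central limit theorem for
martingale difference sequences. arXiv:math/0403393, 2004.

\bibitem{OZ} A.~B.~Owen and Y.~Zhou. The square root rule for adaptive importance
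sampling. \emph{ACM Trans. Model. Comput. Simul.}, 30, 2020.

\bibitem{PZ} S.~Peng and Q.~Zhou. A hypothesis-testing perspective on the G-normal
distribution theory. arXiv:1909.03530, 2019.

\bibitem{PH} M.~A.~Proschan and S.~A.~Hunsberger. Designed extension of studies based on
conditional power. \emph{Biometrics}, 51:1315--1324, 1995.

\bibitem{RM} A.~Ramdas and D.~Martinez-Taboada. Gaussian-efficient nonasymptotic
confidence sets for unbounded means. arXiv:2610.42058, 2026.

\end{thebibliography}
\end{document}
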